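# The resolution limit of simultaneous true discovery proportion bounds for differences between smooths

Claude

*Autonomous unpublished manuscript*

## Abstract

Two regression curves are observed with noise, and a lower confidence bound is wanted on the proportion of a region where they differ, valid for all regions at once. We determine, up to constant factors, the smallest difference that such a true discovery proportion (TDP) bound can account for when the difference curve is only known to have Hölder smoothness $\beta$. The answer depends on the region's length and number of components, and it has three regimes. It runs from the confidence band rate $(\log n/n)^{\beta/(2\beta+1)}$ on the shortest regions to a rate smaller by a full factor $\log n$ on long ones. Unlike bands, TDP bounds also adapt to unknown additional smoothness, down to the testing rate $n^{-2\beta/(4\beta+1)}$. For $\beta>1/4$ we find the exact adaptive rate for intervals of every length and for arbitrarily fragmented regions of fixed length. One procedure attains all of these rates. It allows unknown, heteroscedastic sub-Gaussian errors, including binary outcomes.

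## 1 Introduction

When smooth curves are fit to two groups, a test of their equality rarely ends the analysis. One also wants to know where they differ and over how much of the covariate's range, usually for regions chosen after seeing the fits.

Simultaneous bounds on the true discovery proportion (TDP) suit this purpose. They were developed for finite families of hypotheses by Genovese and Wasserman (2006), Goeman and Solari (2011) and Goeman et al. (2019). Perone Pacifico et al. (2004), Rosenblatt et al. (2018) and Durand et al. (2020) treat random fields and spatially structured families. Swanson (2020) brought these bounds to the comparison of smooths, testing B-spline coefficients between adjacent knots and combining the p-values by Simes closed testing.

That proposal leaves two questions open. The first concerns validity. Counting knot intervals measures the length of the set of differences when the truth is a spline on those knots, because a nonzero polynomial has finitely many roots. A general smooth difference can be nonzero somewhere in every interval and still vanish on most of the range. The second concerns power. Larger regions should permit statements about weaker differences, but to our knowledge the best possible exchange between the two has not been determined. We answer both questions with a procedure valid over a Hölder class and matching lower bounds for all procedures.

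The closest optimality results concern a single global quantity. Building on Jin (2008), Carpentier and Verzelen (2019) find the separation rates for testing the number of nonzero means in a Gaussian vector. Lepski et al. (1999) and Han et al. (2020) estimate the $L_1$ norm of a regression function at rate $(n\log n)^{-\beta/(2\beta+1)}$. From this literature, and from Cai and Low (2011), we take polynomial approximation and moment matching. We also use the truncation of tensor products due to Smolyak (1963), whose statistical use appears in Robins et al. (2008). The dependence of a multiplicity penalty on scale is familiar from Dümbgen and Spokoiny (2001).

Confidence intervals and bands cannot adapt to unknown smoothness (Low, 1997). Confidence balls and bands with relaxed coverage can do so over a limited range (Robins and van der Vaart, 2006; Cai et al., 2014), and we borrow their idea of bounding roughness with a quadratic statistic.

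Two further devices handle what is particular to TDP bounds. We estimate agreement of the curves by a product of two independent polynomial statistics, whose mean stays essentially nonnegative even where polynomial approximation fails. For the lower bound, we couple the true curve with a second curve that explains the same data but places its differences elsewhere.

In Section 2 we formulate the problem and describe the procedure. In Section 3 we state the rates. Section 4 compares them with Simes closed testing and lists what remains open. All proofs are in the Supplementary Material.

## 2 Methods

### 2.1 Background

Suppose two strata are observed at the points $i/n$. Let $f$ be the difference of their mean curves on $[0,1]$, and let
$$y_i=f(i/n)+e_i,\qquad i=1,\dots,n,$$
be the differences of the outcomes. The $e_i$ are independent and satisfy $E\exp(te_i)\le\exp(\sigma^2t^2/2)$ for all real $t$. Their distributions are otherwise unknown and may vary with $i$ and $f$.

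Fix $L>0$. For $s>0$ and $k=\lceil s\rceil-1$, let $\mathcal H(s)$ contain the functions whose derivatives of orders $0,\dots,k$ are bounded by $L$ and which satisfy $|f^{(k)}(z)-f^{(k)}(z')|\le L|z-z'|^{s-k}$. These classes decrease in $s$. The analyst specifies $\beta$, $L$, $\sigma$, a level $\alpha\in(0,1/2)$ and a tolerance $\eta\in(0,1)$.

A region is a finite union of intervals with positive total length $|R|$. Let $\mathcal R(v,K)$ be the set of unions of at most $K$ intervals with $|R|\ge v$. Define
$$\pi_f(R)=\frac{|\{z\in R:f(z)\ne0\}|}{|R|},\qquad \pi_f^\delta(R)=\frac{|\{z\in R:|f(z)|\ge\delta\}|}{|R|}.$$
The first quantity is the TDP of $R$. The second counts only differences of size at least $\delta$.

**Definition 1.** A data-dependent function $\hat\pi$ of regions is *honest* if, for all $f\in\mathcal H(\beta)$ and all allowed error laws,
$$P\{\hat\pi(R)\le\pi_f(R)\text{ for every region }R\}\ge1-\alpha .$$
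It *resolves* $\delta$ on $\mathcal R(v,K)$ over $\mathcal H(s)$ if, for all $f\in\mathcal H(s)$ and all allowed error laws,
$$P\{\hat\pi(R)\ge\pi_f^\delta(R)-\eta\text{ for every }R\in\mathcal R(v,K)\}\ge1-\alpha .$$
For $s\ge\beta$, the *resolution limit* $\delta_n^*(s;v,K)$ is the infimum of the $\delta$ resolved by some honest bound.

Throughout, $n$ is sufficiently large. Positive constants $c,C$, and those implicit in $\asymp$, may depend on $\beta,s,L,\sigma,\alpha,\eta$. They do not depend on $n$, $v$ or $K$ unless stated. We write $\varepsilon=\eta/9$, $\beta'=\min(\beta,1)$ and $\operatorname{av}_R g=|R|^{-1}\int_R g$.

### 2.2 Estimating agreement on knot-defined intervals

The *cells of level $j$* are the intervals $((k-1)2^{-j},k2^{-j}]$. Let $P_j$ be the $L_2$ projection onto functions that are polynomials of degree at most $\lceil2\beta\rceil$ on each cell. Its kernel is bounded by $C2^j$ and vanishes between distinct cells. Taylor's theorem therefore gives a constant $C_0$ with
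$$\|f-P_jf\|_\infty\le C_02^{-js}\qquad\text{for }f\in\mathcal H(s),\ \beta\le s\le2\beta. \tag{1}$$

For a power of two $M$, a *subsample of size $M$* takes one observation from each cell of length $1/M$. We identify it with the step function $Y$ having those values.

We now construct statistics $G(z)$, called *probes*, that estimate the indicator of $f(z)=0$. A probe has a level $j\ge0$, an integer order $N$ with $1/\varepsilon\le N\le n$, and one of two types. Put
$$\gamma=2^{\beta/4},\qquad a=\kappa\sqrt{N2^j/n},\qquad A=\Big(1+\frac{1+\gamma^2}{\gamma-1}\Big)a .$$
The constants $\kappa$ and $T_0$ are large and are fixed in Section S1. The remaining parameters are as follows.

| Type | Depth $D$ | Bound $T$ | Exponent $\omega$ | Resolution $\delta_G$ |
|---|---|---|---|---|
| threshold | $0$ | $T_0$ | $N$ | $4A$ |
| polynomial ($N$ odd) | least integer with $\gamma^{2D}\ge N/\varepsilon$ | $T_0^N$ | $\varepsilon/T^2$ | $8A/(N\varepsilon)$ |

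We form only those probes for which
$$2^jT\le n\qquad\text{and}\qquad Tn^{-\beta'}\le a. \tag{2}$$

From the odd-numbered observations take a subsample $Y^0$ whose size is the largest power of two not exceeding $n/2$. For a polynomial probe, also take disjoint subsamples $Y^1,\dots,Y^{2N}$ from the even-numbered observations. Their common size is the largest power of two not exceeding $n/(4N)$.

At a point $z$, define $X^\nu\in\mathbb R^{D+1}$ by
$$X_0^\nu=P_jY^\nu(z),\qquad X_k^\nu=(P_{j+k}-P_{j+k-1})Y^\nu(z),\quad1\le k\le D .$$
Write $\|x\|_-=\sum_k2^{-k}|x_k|$. The **threshold probe** is
$$S(z)=\mathbf 1\{\|X^0\|_-\le2A\}.$$

For odd $N$, the function
$$q(x)=\frac{\sin(N\arcsin x)}{Nx}=\sum_{p=0}^{N-1}c_px^p$$
is, up to sign, the Chebyshev polynomial of degree $N$ divided by $Nx$. Hence
$$q(0)=1,\qquad |q(x)|\le\min\{1,(N|x|)^{-1}\}\ \text{ on }[-1,1],\qquad\sum_p|c_p|\le3^N. \tag{3}$$
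Fix an integer $b$ with $\gamma^b\ge6$, and set
$$Q(x^1,\dots,x^N)=\sum_{p=0}^{N-1}\frac{c_p}{(4A)^p}\sum_{\substack{0\le k_1,\dots,k_p\le D\\k_1+\dots+k_p\le bN}}\ \prod_{\nu=1}^px^\nu_{k_\nu}.$$
The restriction on $k_1+\dots+k_p$ discards products with many fine-scale factors. For a smooth curve those products carry much noise and little signal. The **polynomial probe** is
$$G^\circ(z)=S(z)\,Q(X^1,\dots,X^N)\,Q(X^{N+1},\dots,X^{2N}),$$
clipped to $[-T,T]$. Here $S$ is computed with the polynomial probe's depth $D$.

Call $z$ *regular* for a probe if
$$|f(z)-P_{j+k}f(z)|\le a\gamma^{-2k}\qquad\text{for }0\le k\le D .$$
Let $g_-(z)=\mathbf 1\{f(z)=0,\ z\text{ regular}\}$ and $g_+(z)=\mathbf 1\{|f(z)|<\delta_G\}$.

**Lemma 1.** *Let $f\in\mathcal H(\beta)$. A probe $G$ satisfies $|G|\le T$, and its restrictions to distinct cells of level $j$ are independent. Moreover,*
$$E\,e^{\omega\{g_-(z)-G(z)-3\varepsilon\}}\le1\ \text{ for every }z,\qquad E\,e^{\omega\{G(z)-g_+(z)-3\varepsilon\}}\le1\ \text{ for regular }z .$$
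*For a threshold probe, $P\{g_-(z)>G(z)\}\le e^{-N}$ for every $z$, and $P\{G(z)>g_+(z)\}\le e^{-N}$ for regular $z$.*

The first inequality holds even at irregular points, where $Q$ may be badly biased. This is the purpose of multiplying two copies of $Q$, and it is what permits adaptation.

### 2.3 True discovery proportion bounds

Put $\ell=K/(2^jv)$ and $u=\log(e/v)$. A probe *covers* $(v,K)$ if $\ell\le1$ and
$$\frac\ell\omega\Big\{4u+4\log\frac1\ell+\log\frac{16N^2}\alpha\Big\}+4T\ell\le\varepsilon. \tag{4}$$
A threshold probe also covers $(v,K)$, for every $K$, if
$$5N(e^{-N}/\alpha)^{1/2}\le\varepsilon v. \tag{5}$$

**Lemma 2.** *Let $f\in\mathcal H(\beta)$. With probability at least $1-\alpha/2$, we have $\operatorname{av}_R(g_--G)\le4\varepsilon$ for every probe, every $(v,K)$ it covers, and every $R\in\mathcal R(v,K)$. The same statement holds for $\operatorname{av}_R(G-g_+)$, restricted to probes for which every point is regular.*

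It remains to control the irregular points. Call a level $i$ *eligible* if $\beta>1/4$ and $(i+1)2^i\le n^{1/(2\beta+1)}$. Write
$$\varrho_i=\{(i+1)2^i/n^2\}^{\beta/(4\beta+1)},\qquad V_j(I)=\operatorname{av}_I(f-P_jf)^2 .$$

**Lemma 3.** *There are statistics $\hat V_j(I)$ such that, for each $f\in\mathcal H(\beta)$, with probability at least $1-\alpha/2$,*
$$V_j(I)\le\hat V_j(I)\le3V_j(I)+C\varrho_i^2$$
*for all eligible $i$, all cells $I$ of level $i$, and all $j\ge i$.*

The procedure is as follows.

**Step 1.** Compute all probes satisfying (2), and the statistics $\hat V_j(I)$.

**Step 2.** Call a probe *usable* for $(v,K)$ if it covers $(v,K)$ and either $C_02^{-j\beta}\le a$ or, for some eligible $i\le j$,
$$\min\Big\{\frac1v,\ 1+\frac{2K}{2^iv}\Big\}\ \max_{I\text{ of level }i}\ \sum_{k=0}^D\frac{\gamma^{4k}\hat V_{j+k}(I)}{a^2}\le\varepsilon. \tag{6}$$

**Step 3.** For a region $R$, collect the probes usable for some $(v,K)$ with $R\in\mathcal R(v,K)$. Report
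$$\hat\pi(R)=\max_G\,(1-\operatorname{av}_RG-5\varepsilon)_+ , \tag{7}$$
or zero if there are none.

## 3 Results

### 3.1 The resolution limit

With $u=\log(e/v)$, define
$$x_s=\frac{Ku}{v\,n^{1/(2s+1)}}.$$
The numerator is, up to constants, the information needed to specify a region approximately. The denominator is the number of pointwise-optimal bandwidths it contains. Set
$$r_n(s;v,K)=n^{-s/(2s+1)}\times\begin{cases}\{\log(e/x_s)\}^{-(s+1)/(2s+1)},&x_s\le1,\\[2pt]\min\{x_s^{1/2},\,u^{s/(2s+1)}\},&x_s>1.\end{cases}$$

**Theorem 4.** *For every $\beta>0$, the bound (7) is honest and resolves $Cr_n(\beta;v,K)$ on $\mathcal R(v,K)$ over $\mathcal H(\beta)$, for all $1/n\le v\le1$ and $K\ge1$. Uniformly over such pairs with $v\le1/2$ or $K=1$,*
$$\delta_n^*(\beta;v,K)\asymp r_n(\beta;v,K).$$

For a single interval, with $h=n^{-1/(2\beta+1)}$, the three regimes read as follows.

| Length of the interval | Resolution limit |
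|---|---|
| $v\le h(\log n)^{1/(2\beta+1)}$ | $(\log n/n)^{\beta/(2\beta+1)}$ |
| $h(\log n)^{1/(2\beta+1)}\le v\le h\log n$ | $\{\log n/(nv)\}^{1/2}$ |
| $v\ge h\log n$ | $n^{-\beta/(2\beta+1)}[\log\{ev/(h\log n)\}]^{-(\beta+1)/(2\beta+1)}$ |

In the first row nothing improves on the rate of a confidence band. For an interval of fixed length the limit is $(\log n/n)^{\beta/(2\beta+1)}/\log n$. One can then certify that the curves differ on nearly all of the interval, although no valid test at a given point has power asymptotically above its level. This gain disappears when $K$ reaches order $n^{1/(2\beta+1)}$, where specifying a region amounts to pointwise localization.

### 3.2 Adaptation to unknown smoothness

A cautious analyst will specify a smaller $\beta$ than the curves are likely to possess. The cost of that caution is measured by
$$\rho_n(v,K)=\begin{cases}\{Ku/(vn^2)\}^{\beta/(4\beta+1)},&x_\beta\le1,\\ r_n(\beta;v,K),&x_\beta>1.\end{cases}$$

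**Theorem 5.** *Let $\beta>1/4$ and $s>\beta$.*

*(a) Fix $\chi\in[0,1)$. Uniformly over $1/n\le v\le1$ and $1\le K\le v^{-\chi}$,*
$$\delta_n^*(s;v,K)\asymp\max\{r_n(s;v,K),\ \rho_n(v,K)\}.$$

*(b) Fix $v\le1/2$. Uniformly over $K\ge1$,*
$$\delta_n^*(s;v,K)\asymp\max\{r_n(s;v,K),\ n^{-2\beta/(4\beta+1)}\}.$$

*The constants may depend on $\chi$ in (a) and on $v$ in (b). Both rates are attained by (7), which does not depend on $s$.*

On regions of fixed length, then, not knowing $s$ costs nothing in rate when $s<2\beta$, not even a logarithm. On intervals shorter than $n^{-1/(2\beta+1)}\log n$, additional smoothness cannot be exploited at all.

The lower bounds hold in a strong form. A constant factor below the limit, almost nothing can be certified.

**Theorem 6.** *Let the errors be $N(0,\sigma^2)$, and consider any case of Theorem 4 (with $s=\beta$) or Theorem 5 in which a rate for $\delta_n^*$ is stated. For each $\varepsilon_0>0$ there is $c>0$ with the following property. Let $\delta$ be $c$ times that rate, and let $\hat\pi$ be honest. Then for some $f\in\mathcal H(s)$, with probability at least $1-\alpha-\varepsilon_0$, some $R\in\mathcal R(v,K)$ has*
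$$\pi_f^\delta(R)\ge1-\varepsilon_0\qquad\text{and}\qquad\hat\pi(R)\le\varepsilon_0 .$$

## 4 Discussion and Extensions

Simes closed testing on fine knot intervals cannot attain these rates on long regions, whatever the dependence among its p-values. Suppose the intervals have length at most $h=n^{-1/(2\beta+1)}$, and $p_k$ is valid whenever $f\in\mathcal H(\beta)$ vanishes on interval $k$. Take Gaussian errors and $f\equiv c_1h^\beta$ with $c_1$ small.

Subtracting a smooth bump of width $3h$ makes hypothesis $k$ true and changes the law of the data by at most $Cc_1$ in total variation. Thus $P(p_k\le\alpha)\le\alpha+Cc_1$. Simes' test never rejects a set whose p-values all exceed $\alpha$, so the expected TDP bound for a fixed region is at most $\alpha+Cc_1$. In contrast, for $\beta>1/4$, the bound (7) reaches $1-\eta$ on regions of fixed length at a constant difference of order $n^{-2\beta/(4\beta+1)}$.

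Only the difference of the curves has to be smooth. The upper bounds also tolerate an error of order $n^{-\beta'}$ in $Ey_i$. They therefore extend to strata with different designs, provided both curves are $\beta'$-Hölder and each stratum has an observation in every interval $((i-1)/n,i/n]$.

Our results concern rates. The constants are conservative, and practical use would require sharper calibration. We have not determined the adaptive rate for $\beta\le1/4$, or when $v\to0$ and $K$ is of order $1/v$ or larger. Nor have we determined the dependence on a vanishing tolerance $\eta$.

# Supplementary Material

## S1 Moments of the probes

**Proof of Lemma 1.** A subsample $Y$ of size $M$ satisfies
$$\|EY-f\|_\infty\le LM^{-\beta'},\qquad E\exp\langle\phi,Y-EY\rangle\le\exp\{\sigma^2\|\phi\|_2^2/(2M)\}. \tag{8}$$
The second bound follows from independence and the Cauchy–Schwarz inequality on each cell.

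Since $2^D\le CN^{4/\beta}$, condition (2) with $T_0$ large ensures that every subsample used has size at least $2^{j+D}$. On a cell of level $j$, the probe therefore uses only observations from that cell. This gives the independence. The bound $|G|\le T$ holds by construction.

*Choice of constants.* Fix $z$. Define $\theta$ as $X^\nu$ was defined, with $f$ in place of $Y^\nu$. Put $H=3\cdot2^b$ and $\lambda=\|\theta\|_-/A$. By (8), $\|EX^\nu-\theta\|_-$ is at most $Cn^{-\beta'}$ for $\nu=0$ and at most $CNn^{-\beta'}$ otherwise. Using (2), fix $T_0\ge2(5H)^4$ so large that
$$\|EX^0-\theta\|_-\le a/2,\qquad\|EX^\nu-\theta\|_-\le(2H)^{-2N}a\quad(\nu\ge1). \tag{9}$$

By (8), $X_k^\nu-EX_k^\nu$ is sub-Gaussian with parameter $C(2^{j+k}/M)^{1/2}$. Minkowski's inequality bounds the $L_p$ norm of $\|X^\nu-EX^\nu\|_-$ by $C(p2^j/M)^{1/2}$ for all $p\ge1$. We can thus fix $\kappa\ge\max(1,C_0)$ so large that $E\|X^\nu-\theta\|_-^2\le a^2$ for $\nu\ge1$, and
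$$P(\|X^0-\theta\|_-\ge tA)\le2e^{-c\kappa^2Nt^2}\le\{2H(4+t)\}^{-4N}\qquad(t\ge1). \tag{10}$$

Write $\|x\|_+=\sum_k\gamma^k|x_k|$. At a regular point, $|\theta_k|\le(1+\gamma^2)a\gamma^{-2k}$ for $k\ge1$, so
$$|\theta_0-f(z)|+\sum_{k\ge1}\gamma^k|\theta_k|\le A. \tag{11}$$
At such a point, $f(z)=0$ implies $\lambda\le1$, and then $P(S=0)\le e^{-N}$ by (10). Likewise $|f(z)|\ge4A$ implies $\lambda\ge3$, and then $P(S=1)\le e^{-N}$.

*Threshold probes.* The two probability bounds have just been proved. They give $Ee^{N(g_--G)}\le2\le e^{N\varepsilon}$, and the same for $G-g_+$ at regular points.

*Polynomial probes at an arbitrary point.* Each term retained in $Q$ has $1\le2^{bN}\prod_\nu2^{-k_\nu}$. By (3),
$$|Q(x^1,\dots,x^N)|\le H^N\prod_{\nu=1}^N\max\{1,\|x^\nu\|_-/(4A)\}.$$
Independence of the subsamples gives
$$E(G^\circ)^2\le P(S=1)\{H(2+\lambda)\}^{4N}.$$
If $\lambda\ge3$, apply (10) with $t=\lambda-2$ to obtain $|EG|\le4^{-N}$.

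If $\lambda<3$, clipping changes the mean by at most $E(G^\circ)^2/T\le2^{-N}$. Since $Q$ is affine in each argument,
$$EQ(X^1,\dots,X^N)=Q(EX^1,\dots,EX^N).$$
Abbreviate $Q(\theta,\dots,\theta)$ to $Q(\theta)$. Both $\|\theta\|_-$ and $\|EX^\nu\|_-$ are at most $4A$, so both values of $Q$ are bounded by $H^N$. Replacing one argument at a time and using (9), they differ by at most $NH^N(2H)^{-2N}$. The same holds for the second copy. As $2N\le2^N$,
$$|EG-P(S=1)Q(\theta)^2|\le2\cdot2^{-N}. \tag{12}$$
Because $N\ge1/\varepsilon\ge9$, we have $6\cdot2^{-N}\le\varepsilon$. So $EG\ge-\varepsilon$ at every point, regular or not.

*Polynomial probes at a regular point.* If $\lambda\ge3$, then $f(z)\neq0$ and $|EG|\le\varepsilon$. Suppose $\lambda<3$, so that $\|\theta\|_+\le4A$ by (11). Put $\bar\theta=\sum_k\theta_k=P_{j+D}f(z)$. Each term omitted from $Q$ has $1\le\gamma^{-bN}\prod_\nu\gamma^{k_\nu}$. Hence
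$$|Q(\theta)-q(\bar\theta/4A)|\le3^N\gamma^{-bN}\le2^{-N},$$
and (12) yields
$$|EG-P(S=1)\,q(\bar\theta/4A)^2|\le5\cdot2^{-N}.$$
In particular, $EG\le1+\varepsilon$.

Regularity also gives $|\bar\theta-f(z)|\le\varepsilon a/N$. Bernstein's inequality for polynomials gives $|q'|\le2N$ on $[-1/2,1/2]$. If $f(z)=0$, it follows that $q(\bar\theta/4A)\ge1-\varepsilon/2$, and so $EG\ge1-2\varepsilon$. If $|f(z)|\ge\delta_G$, then $|q(\bar\theta/4A)|\le\varepsilon$ by (3), and so $EG\le2\varepsilon$.

Thus $EG\ge g_--2\varepsilon$ everywhere, and $EG\le g_++2\varepsilon$ at regular points. Hoeffding's lemma gives $Ee^{\pm\omega(G-EG)}\le e^{\omega^2T^2/2}\le e^{\omega\varepsilon}$, which completes the proof. ∎

## S2 Uniformity over regions

**Proof of Lemma 2.** Fix a probe. Put $m=2^j$, $p=\alpha/(16N^2m)$ and $\xi=g_--G-3\varepsilon\le2T$. For a union $W$ of cells of level $j$, Lemma 1 and Jensen's inequality within each cell give
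$$E\exp\Big(\omega m\int_W\xi\Big)\le1.$$
There are $\binom{m+1}{2k}\le(em/k)^{2k}$ such unions with exactly $k$ components. By Markov's inequality, outside an event of probability at most $p\sum_{k\ge1}e^{-k}\le p$, all of them satisfy
$$\omega m\int_W\xi\le3k\log(em/k)+\log(1/p).$$

Suppose $\ell\le1$, so that $K\le m$. Any $R\in\mathcal R(v,K)$ contains such a union $W$, possibly empty, with at most $K$ components and $|R\setminus W|\le2K/m$. The function $k\log(em/k)$ increases on $[1,m]$ and is at least $\log m$ there. Therefore
$$\int_R\xi\le\frac{4K\log(em/K)+\log(16N^2/\alpha)}{\omega m}+\frac{4TK}m .$$
Since $\log(em/K)=u+\log(1/\ell)$, condition (4) makes this at most $\varepsilon v\le\varepsilon|R|$.

For a threshold probe, $Z=|\{z:g_-(z)>G(z)\}|$ is an average of $m$ independent variables in $[0,1]$, each with mean at most $e^{-N}$. By Chebyshev's inequality, with probability at least $1-p$,
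$$Z\le e^{-N}+\{e^{-N}/(mp)\}^{1/2}\le5N(e^{-N}/\alpha)^{1/2}.$$
Under (5) this gives $\operatorname{av}_R(g_--G)\le\varepsilon$.

The sum of $2p$ over both types, $j\ge0$ and $N\ge9$ is less than $\alpha/2$. The proof for $G-g_+$ is identical. ∎

## S3 Confidence bounds for roughness

**Proof of Lemma 3.** Take subsamples $Y,Y'$ of size greater than $n/4$ from the odd- and even-numbered observations. Write $Y=g+\xi$ and $Y'=g'+\xi'$, where $g,g'$ are their means.

Let $\Pi$ be an orthogonal projection of rank $d$. Condition on $\xi$ and apply (8) to $\xi'$. Then write the resulting exponential of $\|\Pi\xi\|_2^2$ as an average over a Gaussian vector in the range of $\Pi$, and apply (8) to $\xi$. This gives
$$E\exp\{t\langle\Pi\xi,\xi'\rangle\}\le(1-Ct^2/n^2)^{-d/2}\qquad(|t|\le cn).$$
The linear terms $\langle\Pi g,\xi'\rangle$ and $\langle\Pi g',\xi\rangle$ are sub-Gaussian by (8). Chernoff's bound and the arithmetic–geometric mean inequality show that, with probability at least $1-6e^{-\zeta}$,
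$$|\langle\Pi Y,Y'\rangle-\langle\Pi g,g'\rangle|\le\tfrac18(\|\Pi g\|_2^2+\|\Pi g'\|_2^2)+C(\sqrt{d\zeta}+\zeta)/n. \tag{13}$$

Fix an eligible $i$, and let $J$ be least with $2^J\ge\varrho_i^{-1/\beta}$. Eligibility gives $2^{J-i}\ge i+1$, and the definition of $\varrho_i$ gives
$$\sqrt{2^{J-i}(i+1)}\,/\,n\le C2^{-i}\varrho_i^2 .$$
For a cell $I$ of level $i$ and $i\le j<J$, let $\Pi_{I,j}=\mathbf 1_I(P_J-P_j)$. We claim that (13) holds for all these projections at once, with its last term replaced by $C|I|\varrho_i^2$.

If $2^i\ge J$, there are at most $4^i$ pairs $(I,j)$. Apply (13) to each with $\zeta=\zeta_0+2i$ and $d\le C2^{J-i}$.

If $2^i<J$, apply (13) to $\mathbf 1_I(P_k-P_{k-1})$ with $\zeta_k=\zeta_0+2i+J-k$, and sum over $j<k\le J$. The squared norms add by orthogonality. The remainder is controlled by
$$\sum_k\sqrt{2^{k-i}\zeta_k}\le C\sqrt{2^{J-i}(i+1)},\qquad\sum_k\zeta_k\le CJ^2\le C\sqrt{2^{J-i}}.$$
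In both cases the failure probability is at most $Ce^{-\zeta_0}(4/e^2)^i$. A large constant $\zeta_0$ makes the sum over $i$ at most $\alpha/2$.

Since $\beta>1/4$, (8) shows that $g$ and $g'$ are uniformly within $C\varrho_i$ of $f$. On the event just constructed,
$$\big|\langle\Pi_{I,j}Y,Y'\rangle-\|\Pi_{I,j}f\|_2^2\big|\le\tfrac12\|\Pi_{I,j}f\|_2^2+C|I|\varrho_i^2 .$$
Set $\Pi_{I,j}=0$ for $j\ge J$. By (1), $0\le V_j(I)-\|\Pi_{I,j}f\|_2^2/|I|\le C\varrho_i^2$ for all $j\ge i$. So
$$\hat V_j(I)=2\langle\Pi_{I,j}Y,Y'\rangle/|I|+C\varrho_i^2$$
has the required property when $C$ is large enough. ∎

## S4 Honesty and power of the procedure

**Proof of honesty.** Work on the intersection of the first event of Lemma 2 and the event of Lemma 3. It has probability at least $1-\alpha$. Let $G$ be usable for $(v,K)$, and let $R\in\mathcal R(v,K)$.

If $C_02^{-j\beta}\le a$, every point is regular by (1). Otherwise (6) holds. By Markov's inequality, the sum in (6) bounds the proportion of irregular points in $I$. The cells of level $i$ meeting $R$ in positive length have total length at most $\min\{1,|R|+2K2^{-i}\}$. So in either case, irregular points occupy at most a proportion $\varepsilon$ of $R$. Hence
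$$\operatorname{av}_RG\ge\operatorname{av}_Rg_--4\varepsilon\ge1-\pi_f(R)-5\varepsilon ,$$
which gives $\hat\pi(R)\le\pi_f(R)$. ∎

**Choice of a probe.** Suppose $s=\beta$, or $\beta>1/4$ and $\beta\le s\le2\beta$. Fix $\tau\ge1$. We show that for $n\ge n_0(\tau)$, each $(v,K)$ is covered by a probe such that all points are regular for $f\in\mathcal H(s)$, and
$$\delta_G\asymp\sqrt\tau\,r_n(s;v,K). \tag{14}$$
The constants in (14) are independent of $\tau$ and of $s$ in this range.

Write $x=x_s$. Given $N$, let $j$ be least with $2^j\ge\tau(n/N)^{1/(2s+1)}$. Then
$$a\asymp\sqrt\tau\,(N/n)^{s/(2s+1)},\qquad C_02^{-js}\le a/\sqrt\tau,\qquad\ell\le N^{1/(2s+1)}x/u. \tag{15}$$
The middle inequality and (1) give regularity. It remains to choose the type and $N$.

*Case $x\le x_0$, for a small constant $x_0$.* Use a polynomial probe. Let $N$ be the largest odd integer with $T_0^N\le x^{-\iota}$, where $0<\iota\le1/12$ is a small constant.

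Since $x\ge1/n$, we have $T\le n^\iota$. Also $1/(2s+1)<1$ and $s/(2s+1)<\beta'$, uniformly in the permitted $s$. So (2) holds for small $\iota$ and large $n$.

By (15) and $\ell\log(1/\ell)\le\sqrt\ell$, the left side of (4) is at most $CT^2N^2\sqrt x\le Cx^{1/4}$. Taking $x_0$ small ensures (4), $\ell\le1$ and $N\ge1/\varepsilon$. Finally, $N\asymp\log(e/x)$ and $\delta_G\asymp a/N$ give (14).

*Case $x>x_0$.* Use a threshold probe with $N=\min(N_1,N_2)$, where
$$N_1=\lceil C_1u\rceil,\qquad N_2=\lceil(C_2x)^{(2s+1)/(2s)}\rceil .$$
Choose $C_1\ge1/\varepsilon$ so large that $N_1$ satisfies (5). If $N_2<N_1$, then (15) gives $\ell u/N\le1/C_2$ and $\ell\le2C_1/C_2$. The left side of (4) is then at most $4/C_2+C\sqrt\ell$. A large $C_2$ ensures (4), $\ell\le1$ and $N\ge1/\varepsilon$. Condition (2) holds for large $n$, and $\delta_G\asymp a$ gives (14).

Whenever the chosen probe is usable, the second event of Lemma 2 yields
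$$\hat\pi(R)\ge1-\operatorname{av}_Rg_+-9\varepsilon=\pi_f^{\delta_G}(R)-\eta\qquad\text{for all }R\in\mathcal R(v,K). \tag{16}$$

**Proof of the upper bound in Theorem 4.** Take $s=\beta$ and $\tau=1$. By (15) the probe is usable without (6). Now apply (14) and (16). ∎

**Proof of the upper bounds in Theorem 5.** Let $\rho$ be the second term in the asserted maximum, and abbreviate $r_n(s;v,K)$ to $r(s)$. Theorem 4 suffices if $r(\beta)\le\rho$. In (a) it also suffices if $x_\beta$ exceeds a fixed small constant $x_1$, since then $r(\beta)\le C\rho$. Exclude these cases.

We have $r(2\beta)\le C\rho$. In (b) this is immediate. In (a) it follows from
$$r(2\beta)\le\max\{n^{-2\beta/(4\beta+1)},\sqrt{Ku/(nv)}\}\le\rho. \tag{17}$$
So we may assume $s\le2\beta$. If $r(s)<\rho$, continuity lets us decrease $s$ until $r(s)=\rho$. This enlarges $\mathcal H(s)$ and leaves the asserted rate unchanged. We may therefore assume $r(s)\ge\rho$, and we take the probe chosen above.

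In (b), let $i=0$. In (a), let $i$ be least with $2^i\ge K/v$. Then $i+1\asymp u$, so $i$ is eligible if $x_1$ is small. In both cases $\varrho_i\le C\rho$, and the first factor in (6) is bounded by a constant.

We also need $i\le j$ in (a). For a polynomial probe this follows from $\ell\le1$. For a threshold probe, $N\le Cu$, (14) and (17) give
$$2^j=\frac{na^2}{\kappa^2N}\ge\frac{c\tau n\rho^2}{u}\ge\frac{c\tau K}{v},$$
which suffices for large $\tau$.

For both types, $a\gamma^{-2D}\ge c\delta_G\ge c\sqrt\tau\rho$. On the event of Lemma 3, use (1), (15) and $\gamma^4=2^\beta$ to obtain
$$\sum_{k=0}^D\frac{\gamma^{4k}\hat V_{j+k}(I)}{a^2}\le C\,\frac{2^{-2js}+\gamma^{4D}\rho^2}{a^2}\le\frac C\tau .$$
A large constant $\tau$ therefore gives (6). So (16) holds with probability at least $1-\alpha$, with $\delta_G\le Cr(s)$. ∎

## S5 Lower bounds

Theorem 6 implies the lower bounds in Theorems 4 and 5 on taking $\varepsilon_0<\min\{(1-\eta)/2,\,1-2\alpha\}$.

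**Proof of Theorem 6.** We give one construction for $r_n$ and one for $\rho_n$. Fix a small $t>0$, and then a much smaller $c_1>0$. Constants $C$ below depend on neither.

*Bumps.* Choose a smooth $\varphi$ supported in $(0,1)$, with $0\le\varphi\le1$ and $\varphi=1$ on $[t/2,1-t/2]$. In this section, cells are disjoint intervals $I$ of a common length $h\in[1/n,1]$. Let $\varphi_I$ be $\varphi$ rescaled to $I$. For small $c_1$, any sum $\sum_I\theta_I\varphi_I$ with $|\theta_I|\le c_1h^s$ lies in the Hölder ball of smoothness $s$ and radius $L/2$.

Let $\mu_0,\mu_1$ be laws on $[-\bar A,\bar A]$ whose first $N$ moments agree. Let $F_0,F_1$ be the laws of the data in one cell when $\theta_I$ is drawn from them, and let $\Phi$ be the law for $\theta_I=0$. Under $\Phi$, the likelihood ratios at $\theta$ and $\theta'$ have inner product $\exp\{\theta\theta'\sum_i\varphi_I(i/n)^2/\sigma^2\}$. A cell contains at most $2nh$ design points. Expanding the exponential gives
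$$\int\Big(\frac{dF_1}{d\Phi}-\frac{dF_0}{d\Phi}\Big)^2d\Phi\le4\sum_{k>N}\frac{\psi^k}{k!},\qquad\psi=\frac{2nh\bar A^2}{\sigma^2}. \tag{18}$$

*Blocks.* Put $h_u=(u/n)^{1/(2s+1)}$ and
$$K'=\min\{K,\max(1,\lfloor v/h_u\rfloor)\},\qquad w=\max(v/K',h_u),\qquad B=\lfloor1/(K'w)\rfloor .$$
Place in $[0,1]$ a total of $K'$ groups, each of $B$ disjoint blocks of length $w$. Select one block uniformly from each group, independently. Their union $R$ belongs to $\mathcal R(v,K)$.

We have $w\asymp\max(v/K,h_u)$, and $w=v/K$ when $x_s\le1$. Either $K'w=v$, or $K'=1$ and $w=h_u$. Since $u\le\log(en)$,
$$\log B\ge cu\ \text{ if }v\le1/2,\qquad K'/B\le Ce^{-cu}\ \text{ if }K\le v^{-\chi}. \tag{19}$$

### The rate $r_n(s;v,K)$

Divide the blocks into cells. Draw independent coefficients from $\mu_1$ in the selected blocks and from $\mu_0$ in the others. Set $f=\sum_I\theta_I\varphi_I$.

If $x_s>1$, each block is one cell. Let $\mu_0$ and $\mu_1$ be point masses at $0$ and at
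$$\delta=c_1\sqrt{u/(nw)}\le c_1w^s .$$
Then $\delta\asymp c_1r_n$. The Kullback–Leibler divergence of a selected block's law from its unselected law is at most $Cc_1^2u$.

If $x_s\le1$, put $\Lambda=\log(e/x_s)$ and $h_\Lambda=(\Lambda/n)^{1/(2s+1)}$. As $1/x_s\ge\Lambda$, we have $w\ge h_\Lambda$. Divide each block into $\lfloor w/h_\Lambda\rfloor\le ue^\Lambda$ equal cells, so that $h\in[h_\Lambda,2h_\Lambda]$. Set
$$\bar A=c_1h^s,\qquad N=\lceil\Lambda\rceil,\qquad\delta=t\bar A/(2N)\asymp tc_1r_n .$$

Bernstein's inequality gives $|p(\delta)-p(0)|\le t\sup_{[-\bar A,\bar A]}|p|$ for polynomials $p$ of degree at most $N$. By the Hahn–Banach and Riesz theorems, this functional is represented by a signed measure $\mu^+-\mu^-$ on $[-\bar A,\bar A]$ of total variation at most $t$. Its two parts have equal mass. Let $\mu_0$ be the normalization of $\mu^+$ plus a unit mass at $0$. Let $\mu_1$ be the normalization of $\mu^-$ plus a unit mass at $\delta$. Their first $N$ moments agree, and
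$$\mu_0\{0\}\ge1-t,\qquad\mu_1\{\delta\}\ge1-t.$$

Here $F_0\ge\Phi/2$ and $\psi\le Cc_1^2N$. By (18) and $k!\ge(k/e)^k$, the chi-square divergence of $F_1$ from $F_0$ is at most $Cc_1^2e^{-\Lambda}$ for small $c_1$. So $F_0$ and $F_1$ are within $Cc_1$ in total variation. The Kullback–Leibler divergence for a block is again at most $Cc_1^2u$.

In both cases $f\in\mathcal H(s)\subseteq\mathcal H(\beta)$, and $E\{1-\pi_f^\delta(R)\}\le2t$. We claim that
$$P\{\hat\pi(R)>\varepsilon_0\}\le\alpha+2t/\varepsilon_0. \tag{20}$$

If $v>1/2$ and $K=1$, there is one block and $u\le2$. Were its coefficients drawn from $\mu_0$, honesty and Markov's inequality would bound the probability by $\alpha+t/\varepsilon_0$. Changing to $\mu_1$ adds at most $Cc_1$, by Pinsker's inequality. This proves (20) in that case.

Now let $v\le1/2$, so that $B\ge2$. In one group, let $U$ be the selected block, and let $p_*$ be its largest posterior probability given the data $y$. If $p_*\ge1/2$, the divergence of the posterior from the uniform law is at least
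$$p_*\log(Bp_*)+(1-p_*)\log\frac{B(1-p_*)}{B-1}\ \ge\ \tfrac12(2p_*-1)^2+\tfrac12(2p_*-1)\log(B-1).$$
This uses Pinsker's inequality and $B^2\ge4(B-1)$. The right side is at least $\tfrac12(2p_*-1)^2\log B$.

The expected divergence is the mutual information between $U$ and $y$. Comparison with the law in which no block is selected bounds it by $Cc_1^2u$. By (19) and the Cauchy–Schwarz inequality,
$$E(2p_*-1)_+\le Cc_1 .$$

We now construct a second curve. Arrange the posterior probabilities as arcs of a circle of circumference one. Draw a uniform point in the arc of $U$, and let $U'$ label the arc containing its antipode. Given $y$, the block $U'$ has the posterior law, and
$$P(U'=U\mid y)=(2p_*-1)_+ .$$
Draw new coefficients from their posterior given $y$ and the selection of $U'$. Doing this independently in every group produces a curve $f'$ such that $(f',y)$ has the same law as $(f,y)$.

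Suppose $U'\ne U$, and let $I$ be a cell of block $U$. Its new coefficient is nonzero with probability $\vartheta(y_I)$, the posterior probability of a nonzero coefficient under the prior $\mu_0$. If $x_s>1$, this is zero. Otherwise $y_I$ has law $F_1$ given $U$, and
$$E_{F_1}\vartheta\le E_{F_0}\vartheta+Cc_1\le t+Cc_1.$$
Averaging over cells and groups gives $E\pi_{f'}(R)\le t+Cc_1\le2t$.

Honesty applied to $(f',y)$ holds for all regions at once, so it applies to the random region $R$. Thus $P\{\hat\pi(R)>\pi_{f'}(R)\}\le\alpha$, and Markov's inequality gives (20).

Finally, $\pi_f^\delta(R)\ge1-\varepsilon_0$ with prior probability at least $1-2t/\varepsilon_0$. Some pair $(f,R)$ with this property therefore satisfies
$$P_f\{\hat\pi(R)>\varepsilon_0\}\le\frac{\alpha+2t/\varepsilon_0}{1-2t/\varepsilon_0}\le\alpha+\varepsilon_0$$
when $t$ is small.

### The rate $\rho_n(v,K)$

This is a mixture argument of the kind used in signal detection (Ingster and Suslina, 2003). Suppose $K\le v^{-\chi}$, and use the blocks above with $\beta$ in place of $s$. We compare the constant curve $f\equiv\delta$, which lies in $\mathcal H(s)$, with
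$$f'=\delta+\sum_{I\subseteq R}\theta_I\varphi_I\in\mathcal H(\beta).$$

If $x_\beta>1$, each block is one cell, $\delta=c_1\sqrt{u/(nw)}$, and $\theta_I=-\delta$.

If $x_\beta\le1$, then $1/n\le\rho_n^{1/\beta}\le w$. Divide the blocks into cells of length $h\in[\rho_n^{1/\beta},2\rho_n^{1/\beta}]$, and put $\delta=tc_1h^\beta$. Independently, let $\theta_I=-\delta$ with probability $1-t$ and $\theta_I=\delta(1-t)/t$ otherwise. These coefficients have mean zero and are bounded by $\bar A=c_1h^\beta$, and $\psi\le Cc_1^2\le1$. By (18) with $N=1$, the chi-square divergence for a cell is at most $4\psi^2$. Its sum over a block is at most
$$Cc_1^4n^2wh^{4\beta+1}\le Cc_1^4u.$$

In both cases $\delta$ is at least a constant multiple of $\rho_n$, and $E\pi_{f'}(R)\le2t$. Under $f$, the likelihood ratio for selecting a given block has mean one and second moment at most $\exp(Cc_1^2u)$. Distinct blocks are independent. By (19), the chi-square divergence of the whole mixture from $P_f$ is at most
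$$\exp\Big\{\frac{K'}B\big(e^{Cc_1^2u}-1\big)\Big\}-1\le Cc_1^2$$
for small $c_1$.

Under the mixture, honesty and Markov's inequality show that one of the finitely many possible regions $R$ has $\hat\pi(R)\le\varepsilon_0$ with probability at least $1-\alpha-2t/\varepsilon_0$. This event depends only on the data, so its probability under $f$ is smaller by at most $Cc_1$. Every region has $\pi_f^\delta(R)=1$, which proves the assertion for $\rho_n(v,K)$.

Taking $v=K=1$ gives the rate $n^{-2\beta/(4\beta+1)}$ on the region $[0,1]$. That region belongs to every $\mathcal R(v,K)$, which supplies the remaining term in Theorem 5(b). ∎
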